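# A SHORT PROOF OF THE ORDER INTERVAL NEWTON THEOREM, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be G-differentiable and order convex on an order interval $[x^0,y^0]$, with $F'(u)^{-1}\ge0$ there and $F(x^0)\le0\le F(y^0)$. Li Qing-yang's theorem states that the order interval Newton method then produces nested intervals converging to the unique zero. We give a short proof, from the tangent inequality, that the zero exists and is unique and that the upper endpoints decrease to it. The claim about the lower endpoints is false as printed, and a counterexample is given. We prove it under the condition $F'(v)^{-1}F'(u)\le I$ for $u\le v$, which Li's proof uses and which holds when $F'$ is isotone. In both cases the convergence is quadratic if $F'$ is Lipschitz.

## 1. Introduction

Consider the system
$$f(x)=0,\tag{1}$$
with $f:D\subset R^n\to R^n$ continuous. As an alternative to the interval arithmetic tests of Moore and Qi [2, 3], Li [1] gave an order interval test and an order interval Newton method, which evaluate $f$ only at endpoints. We take the convergence theorem for the latter, [1, Theorem 3.1], as the main result of that paper. Its proof relies on Brouwer's theorem and on a continuity theorem of Qi [9], and refers to [5] for uniqueness and the rate.

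The closest earlier result is the monotone Newton theorem of Ortega and Rheinboldt [5, 13.3.4]; see also [4, 6, 7], and [8] for affine-invariant conditions. It rests on general results for iterations with subinverses. It identifies the limit of the upper sequence as a zero when $F'$ is continuous at that limit or isotone, and it treats the lower sequence when $F'$ is isotone.

Our proof needs neither this preparation nor the distinction of cases. The induction for the upper endpoints and the estimate for the rate are the classical ones. The two passages to the limit are done differently.

- The tangent inequality at the reflected point $2y^k-y^{k+1}$ gives $F(x^*)\ge2F(x^*)$ in the limit, so no bound on the derivatives is needed.
- The widths satisfy a telescoping inequality, so the lower limit need not be examined at all.

We know of no earlier use of these two steps in this theorem.

The statement in [1] cannot be proved verbatim, because it is false. Its proof infers the matrix inequality $F'(v)^{-1}F'(u)\le I$, $u\le v$, from the same inequality applied to the single vector $v-u$. We prove the claims about the solution and the upper endpoints under the printed hypotheses. We prove all the remaining claims with this matrix inequality assumed, and show that they can fail without it.

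Section 2 covers the order interval test, for completeness. Section 3 contains the main proof and the counterexample.

Inequalities between vectors or matrices are componentwise, and $u,v$ are *comparable* if $u\le v$ or $v\le u$. We write $[x,y]=\{u\mid x\le u\le y\}$, $W([x,y])=y-x$ and $X^k=[x^k,y^k]$. We use the maximum norm and its induced matrix norm; other norms change only the constants.

## 2. The Order Interval Test

The two theorems below are [1, Theorems 2.1 and 2.2]. The argument is Kantorovich's classical monotone iteration (see [5, 13.2]), which makes Brouwer's theorem unnecessary. Put $Nu=u-Pf(u)$ and $N[x,y]=[Nx,Ny]$.

**Algorithm 2.1.** Starting from $X^0\subset D$, set $X^{k+1}=X^k\cap NX^k$ as long as this set is not empty.

**Theorem 2.1.** *Let $P\ge0$ be nonsingular, $PA\le I$, and $f(v)-f(u)\le A(v-u)$ for $u\le v$ in $X^0$. Then every solution of (1) in $X^0$ lies in every $X^k\cap NX^k$, so an empty intersection excludes solutions. If $NX^k\subset X^k$ for some $k$, then*

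(i) *(1) is solvable in $X^0$;*

(ii) *$X^{m+1}=NX^m\subset X^m$ for $m\ge k$;*

(iii) *$x^m$ and $y^m$ have limits $x^\infty$ and $y^\infty$;*

(iv) *both limits are solutions in $X^0$;*

(v) *all solutions in $X^0$ lie in $[x^\infty,y^\infty]$, so there is only one if $x^\infty=y^\infty$.*

*Proof.* For $u\le v$ we have $Nv-Nu\ge(I-PA)(v-u)\ge0$. Thus $N$ is isotone, and its fixed points are the solutions of (1). A fixed point in $[x,y]$ therefore lies in $[Nx,Ny]$, which gives the first assertion. Repeated application of $N$ to $x^k\le Nx^k\le Ny^k\le y^k$ gives (ii), and hence (iii). Continuity gives (iv) and (i), and the first assertion gives (v). ∎

**Theorem 2.2.** *Suppose in addition that $NX^0\subset X^0$ and $f(v)-f(u)\ge B(v-u)$ for $u\le v$ in $X^0$. Let $R=I-PB\ge0$ satisfy $RW(X^0)\le\beta W(X^0)$ with $0\le\beta<1$. Then (1) has exactly one solution $x^*$ in $X^0$, and $|N^kz-x^*|\le\beta^kW(X^0)$ for every $z\in X^0$.*

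*Proof.* Since $W(X^{k+1})=Ny^k-Nx^k\le RW(X^k)$, we have $W(X^k)\le\beta^kW(X^0)$. The interval $X^k$ contains $N^kz$ and all solutions in $X^0$, and there is at least one solution by (i). ∎

## 3. The Order Interval Newton Method

Let $f$ be G-differentiable on $X^0=[x^0,y^0]\subset D$, let $P$ be any nonsingular matrix, and put $F=Pf$. The hypotheses of [1, Theorem 3.1] provide that
$$F\text{ is order convex on }X^0,\qquad F(x^0)\le0\le F(y^0),\qquad F'(u)^{-1}\text{ exists and is}\ \ge0\text{ on }X^0.\tag{2}$$
Order convexity means $F(v+t(u-v))-F(v)\le t(F(u)-F(v))$ for comparable $u,v$ and $0<t<1$. Dividing by $t$ and letting $t\to0$ gives the tangent inequality
$$F(u)\ge F(v)+F'(v)(u-v),\qquad u,v\in X^0\text{ comparable}.\tag{3}$$

Write $Q(u,v)=F'(u)^{-1}F'(v)$. The additional inequality used in the proof in [1] is
$$Q(v,u)\le I,\qquad u\le v,\quad u,v\in X^0.\tag{4}$$

**Lemma 3.1.** *Under (2) and (4), $Q(u,v)\ge I$ for $u\le v$ in $X^0$.*

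*Proof.* This is the usual argument for weak regular splittings [4]. Let $R=I-Q(v,u)\ge0$ and $e=(1,\dots,1)^T$. The vectors $p=F'(u)^{-1}e$ and $p-Rp=F'(v)^{-1}e$ are strictly positive, since a nonsingular matrix has no zero row. Hence $Rp\le\theta p$ for some $\theta<1$, and $Q(u,v)=(I-R)^{-1}=I+R+R^2+\cdots\ge I$. ∎

If $F'$ is isotone, both (4) and the lemma follow at once on multiplying $F'(u)\le F'(v)$ on the left by either inverse.

**Algorithm 3.1.** For $k=0,1,\dots$, put $A_k=F'(y^k)$ and
$$N_ku=u-A_k^{-1}F(u)=u-f'(y^k)^{-1}f(u),\qquad x^{k+1}=N_kx^k,\quad y^{k+1}=N_ky^k.$$
The upper endpoints $y^k$ do not depend on the lower ones.

**Theorem 3.1.** *Assume (2).*

(a) *The system (1) has exactly one solution $x^*$ in $X^0$. The points $y^k$ lie in $X^0$ and decrease to $x^*$.*

(b) *If (4) holds, the points $x^k$ increase to $x^*$. Thus $x^*\in X^{k+1}\subset X^k$, and (i)–(v) of Theorem 2.1 hold for all $m\ge0$, with $N_m$ in place of $N$ and $x^\infty=y^\infty=x^*$.*

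(c) *If $\|F'(u)-F'(v)\|\le r\|u-v\|$ on $X^0$, there is a constant $c$ such that $\|y^{k+1}-x^*\|\le c\|y^k-x^*\|^2$. If (4) also holds, then $\|W(X^{k+1})\|\le c\|W(X^k)\|^2$.*

*Proof.* Suppose $y^k,u\in X^0$. Since $F(y^k)=A_k(y^k-y^{k+1})$, the tangent inequality at $y^k$ reads
$$F(u)\ge A_k(u-y^{k+1})\qquad\text{if $u$ is comparable with }y^k.\tag{5}$$
Multiplying the tangent inequalities at $y^k$ and at $u$ by $A_k^{-1}\ge0$, we also get
$$0\le y^{k+1}-N_ku\le\bigl(I-A_k^{-1}F'(u)\bigr)(y^k-u)\qquad\text{if }u\le y^k.\tag{6}$$

(a) Let $L=\{u\in X^0\mid F(u)\le0\}$. Suppose that $y^k\in X^0$, that $F(y^k)\ge0$, and that $y^k$ is an upper bound of $L$; this is true for $k=0$. Then $y^{k+1}\le y^k$, and (6) gives $u\le N_ku\le y^{k+1}$ for $u\in L$. As $x^0\in L$, we have $y^{k+1}\in X^0$, and (5) with $u=y^{k+1}$ gives $F(y^{k+1})\ge0$. By induction, $y^k$ decreases to an upper bound $x^*\in X^0$ of $L$, and $F(x^*)\ge0$.

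Now put $z^k=2y^k-y^{k+1}$, so that $z^k\ge y^k$ and $z^k\to x^*$. For large $k$ we have $z^k\le y^0$, because in each coordinate either $x_i^*<y_i^0$, or $y_i^k=y_i^0$ for all $k$. So (5) applies to $u=z^k$ and gives
$$F(z^k)\ge2F(y^k).$$
In the limit $F(x^*)\ge2F(x^*)$, and therefore $F(x^*)=0$.

Any solution $u\in X^0$ belongs to $L$, so $u\le x^*$. By (3), $F'(u)(x^*-u)\le0$, whence $x^*\le u$.

(b) Put $d^k=-A_k^{-1}F(x^k)=x^{k+1}-x^k$. Suppose that $x^0\le x^k\le y^k$ and $d^k\ge0$; this is true for $k=0$. By (6), $x^k\le x^{k+1}\le y^{k+1}$. The tangent inequality at $x^{k+1}$ gives $-F(x^{k+1})\ge(A_k-F'(x^{k+1}))d^k$. Multiplying by $A_{k+1}^{-1}$, we obtain
$$d^{k+1}\ge\bigl(Q(y^{k+1},y^k)-Q(y^{k+1},x^{k+1})\bigr)d^k\ge0,$$
since the first matrix is $\ge I$ and the second is $\le I$. By induction, the intervals are nested.

Let $w^k=W(X^k)$. By (6) with $u=x^k$, we have $Q(y^k,x^k)w^k\le w^k-w^{k+1}$. Multiplying by $Q(x^k,y^k)\ge0$ gives
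$$w^k\le Q(x^k,y^k)(w^k-w^{k+1})\le Q(x^0,y^0)(w^k-w^{k+1}).$$
The last step holds because $w^k\ge w^{k+1}$ and all three factors in $Q(x^0,y^0)=Q(x^0,x^k)Q(x^k,y^k)Q(y^k,y^0)$ are $\ge I$. Summation gives $\sum_k w^k\le Q(x^0,y^0)w^0$. Thus $w^k\to0$ and $x^k\to x^*$.

(c) Here $F'$ is continuous on the compact set $X^0$, so $c=r\max_{u\in X^0}\|F'(u)^{-1}\|$ is finite. The right side of (6) equals $A_k^{-1}(F'(y^k)-F'(u))(y^k-u)$, and hence
$$\|y^{k+1}-N_ku\|\le c\|y^k-u\|^2.$$
Take $u=x^*$ for the first estimate and, under (4), $u=x^k$ for the second. ∎

**Remark 3.1.** Continuity of $f$ is a standing assumption here and in [1], but Theorem 3.1 does not need it (compare [9]). It was used only at $x^*$, along points of $[x^*,y^0]$. On that interval $F$ lies above its tangent plane at $x^*$. Being convex in each variable separately, it lies below the multiaffine function that agrees with it at the vertices. Both bounds tend to $F(x^*)$ at $x^*$.

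**Remark 3.2.** For order concave $F$, as in [1, Algorithm 3.2], apply the theorem to $-F(-u)$ on $[-y^0,-x^0]$. The endpoints exchange roles, and (4) becomes $Q(u,v)\le I$ for $u\le v$.

**Example.** Condition (4) cannot be omitted from (b) or from the second estimate in (c). Let $P=I$, $D=(-1,3)\times(-\tfrac12,6)$ and $X^0=[(0,0),(2,5)]$. With $q=\max(s-t,0)$, define
$$f(s,t)=\begin{pmatrix}s-2+q^2\\ t^2+t\end{pmatrix},\qquad f'(s,t)=\begin{pmatrix}1+2q&-2q\\0&2t+1\end{pmatrix}.$$
Both components of $f$ are convex. On $D$ the derivative is Lipschitz and has a nonnegative inverse. Also $f(x^0)=(-2,0)\le0\le(0,30)=f(y^0)$. So every hypothesis of [1, Theorem 3.1] is satisfied, and the solution is $x^*=(1,0)$. Table 1 lists the first iterates of Algorithm 3.1.

**Table 1**

| $k$ | $x^k$ | $y^k$ | $f(x^k)$ | $f'(y^k)$ |
|---|---|---|---|---|
| 0 | $(0,0)$ | $(2,5)$ | $(-2,0)$ | $\operatorname{diag}(1,11)$ |
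| 1 | $(2,0)$ | $(2,25/11)$ | $(4,0)$ | $\operatorname{diag}(1,61/11)$ |
| 2 | $(-2,0)$ | $(2,625/671)$ | undefined | |

The interval $X^1$ already misses the solution. Next, $X^2\not\subset X^1$, contrary to (ii). Finally $x^2\notin D$, so the lower sequence breaks off, contrary to (iii).

Assuming that the iteration can be continued does not repair the statement. Adjoin to $D$ the open disc of radius $\frac12$ about $(-2,0)$, and put $f(s,t)=(s+2,t)$ on that disc. The printed hypotheses still hold, and now $x^k=(-2,0)$ for all $k\ge2$. The lower limit lies outside $X^0$, contrary to (iv), and the widths tend to $(3,0)$.
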